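# The Noise Threshold of Separable Matrix Factorization: Counting the Anchors Is Easy, Choosing Them Is Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** In near-separable nonnegative matrix factorization, the columns of a data matrix lie within distance $\epsilon$ of a polytope, and each vertex appears, up to the same error, as a column called an anchor. Suppose that each vertex is at distance at least $\alpha$ from the hull of the others. We show that, in every norm, $\epsilon=\alpha/8$ is the exact threshold for determining the number of vertices and for identifying columns that represent them. Below the threshold, an efficient procedure that receives only the data and $\epsilon$ builds a graph in which the anchors of every admissible factorization form a perfect code. Every node of this graph is a nearly pure column, and the rank is obtained from a linear system. Choosing exactly one column per vertex is harder. It is possible up to $\alpha/8$ and efficient up to $\alpha/12$, but in the $\ell_\infty$ norm it is NP-hard at $\epsilon=11\alpha/90$, strictly below the threshold.

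## 1 Introduction

**The Problem Statement.** Fix a norm on $\mathbb R^m$, and let $\Delta_k$ be the probability simplex in $\mathbb R^k$. We observe $X=[x_1\ \cdots\ x_n]$. An *$(\epsilon,\alpha)$-factorization* of $X$ of rank $k$ consists of vertices $W=[w_1\ \cdots\ w_k]$ and weights $H=[h_1\ \cdots\ h_n]$, with $h_j\in\Delta_k$, such that

$$\|x_j-Wh_j\|\le\epsilon\quad\text{for all } j,\qquad \operatorname{dist}\big(w_a,\operatorname{conv}\{w_b:b\ne a\}\big)\ge\alpha\quad\text{for all } a, \tag{1.1}$$

and each standard basis vector of $\mathbb R^k$ occurs among the $h_j$. The columns with such weights are the *anchors*. This is the separable model of [DS03, AGKM12], in which anchors are the anchor words of a topic model or the pure pixels of a hyperspectral image. Duplicates and near duplicates are allowed, and $W$ need not have full column rank.

We say that column $j$ *belongs* to vertex $a$ if $h_{aj}>1/2$. A column belongs to at most one vertex. We study three tasks.

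- *Counting:* output $k$.
- *Screening:* output a set that contains every anchor and contains only columns that belong to some vertex.
- *Selection:* output $k$ columns, one belonging to each vertex.

An algorithm does not see $(W,H)$, so its answer must be correct for all $(\epsilon,\alpha)$-factorizations of $X$ at once. How much noise do these tasks tolerate, and can an efficient algorithm tolerate as much?

For normalized data in the $\ell_1$ norm, the algorithm of Arora, Ge, Kannan and Moitra [AGKM12] requires $\epsilon<\alpha^2/(20+13\alpha)$. Gillis [Gil13] observed that $\epsilon<\alpha/2$ is necessary for any algorithm, and asked for more robust methods. To our knowledge, the threshold has not been determined in the literature.

**The Guarantee.** We show that the threshold is $\alpha/8$ for all three tasks. Counting and screening are efficient all the way up to it. For selection, there is a gap between what is possible and what is efficient.

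| Noise level | Counting and screening | Selection |
|---|---|---|
| $\epsilon<\alpha/12$ | efficient | efficient |
| $\alpha/12\le\epsilon<11\alpha/90$ | efficient | possible; complexity left open |
| $11\alpha/90\le\epsilon<\alpha/8$ | efficient | possible; NP-hard for $\ell_\infty$ |
| $\epsilon>\alpha/8$ | impossible | impossible |

Here "efficient" means polynomial time for the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms. For other norms, it means polynomial time given a routine that tests the distance from a point to a convex hull.

**A Special Case of the Main Theorem.** In the norm used for topic models, the result reads as follows.

**Theorem 1 (Main result; simplified).** *There is a polynomial-time algorithm with input $(X,\epsilon)$ and the following property. If $X$ has an $(\epsilon,\alpha)$-factorization in the $\ell_1$ norm with $\epsilon<\alpha/8$, then the algorithm returns its rank. It also returns a set of columns that contains all anchors, and each of these columns has weight at least $1-4\epsilon/\alpha$ on a single vertex. If $1/8$ is replaced by any larger constant, then no algorithm can determine the rank.*

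This follows from Theorems 2 and 4 and the running time bound in Section 3.

**The Procedure.** We maintain a relation $R\subseteq[n]\times[n]$, and read $(i,j)\in R$ as "column $i$ can account for half of column $j$". Put

$$U_R(j)=\{x_l:(j,l)\notin R\},$$

$$\Phi(R)=\Big\{(i,j):\ \operatorname{dist}\Big(x_j,\ \tfrac12x_i+\tfrac12\operatorname{conv}\big(\{x_i\}\cup U_R(j)\big)\Big)\le2\epsilon\Big\}. \tag{1.2}$$

Thus, in representing $x_j$ with the help of $x_i$, we may not use other columns that $x_j$ itself accounts for. The distance to the empty set is $+\infty$.

> **Algorithm 1.** Input: $X$ and $\epsilon$.
>
> 1. Start from $R=\emptyset$. Replace $R$ by $\Phi(\Phi(R))$ until it no longer changes.
> 2. Let $\mathcal I=\{i:\operatorname{dist}(x_i,\operatorname{conv}U_R(i))>2\epsilon\}$.
> 3. Let $G$ be the graph on $\mathcal I$ in which distinct $i,j$ are adjacent when both $(i,j)$ and $(j,i)$ are in $R$. Let $B$ be its adjacency matrix plus the identity.
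> 4. Solve $By=\mathbf 1$. Return $\mathcal I$, $G$, and the rank $\mathbf 1^Ty$.

**Main Contributions.** (i) We compute a single graph in which the anchors of every admissible factorization form a perfect code (Theorem 2). This lets us count the vertices without clustering the columns. (ii) We show that the condition $\epsilon<\alpha/8$ is sharp in every norm (Theorem 4). (iii) We show that the graphs which arise below the threshold are rich enough to make selection NP-hard (Theorem 5). In that regime one can efficiently sample a column belonging to a uniformly random vertex, but one cannot efficiently list each vertex exactly once.

**Scope.** The thresholds concern worst-case noise, and hold uniformly in $k$, $m$ and $n$. The procedure solves $O(n^4)$ convex programs, or $O(n^2)$ when $\epsilon/\alpha$ is known to be bounded away from $1/8$. We have not tried to match the speed of greedy methods.

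## 2 The Main Results

Section 2.1 collects two elementary lemmas. Section 2.2 states the main theorem and derives it from three propositions, which are proved in Section 4. Section 2.3 gives its consequences for selection.

### 2.1 Preliminaries

We use "node" for graphs and "vertex" for polytopes. The closed neighborhood of a node $i$ is $N[i]$. A *perfect code* [Big73] is a set of nodes that meets every closed neighborhood exactly once. The following fact is standard; see [BBS88, GS90].

**Lemma 1.** *Let $B$ be the adjacency matrix of a graph plus the identity, and let $A$ be a perfect code. Then $By=\mathbf 1$ has a nonnegative solution, and every real solution satisfies $\mathbf 1^Ty=|A|$.*

*Proof.* The indicator vector $\mathbf 1_A$ is a solution. Since $B$ is symmetric, any solution $y$ satisfies $\mathbf 1^Ty=\mathbf 1_A^TBy=|A|$. ∎

Given an $(\epsilon,\alpha)$-factorization, fix any anchor $j_a$ for each vertex $a$, and write $\rho=4\epsilon/\alpha$.

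**Lemma 2.** *Every $(\epsilon,\alpha)$-factorization has the following properties.*

*(a) For every $j$, $\ \|x_j-\sum_ah_{aj}x_{j_a}\|\le2\epsilon$.*

*(b) For every $a$ there is an affine 1-Lipschitz function $d_a$ such that $d_a(x_{j_a})\le2\epsilon$ and $d_a(x_j)\ge\alpha(1-h_{aj})$ for all $j$.*

*(c) If $\lambda\in\Delta_n$ and $\|x_{j_a}-X\lambda\|\le2\epsilon$, then $\sum_l\lambda_lh_{al}\ge1-\rho$.*

*Proof.* Both points in (a) are within $\epsilon$ of $Wh_j$.

For (b), the separation theorem gives a vector $u_a$ of dual norm at most one such that $\langle u_a,w_a-w_b\rangle\ge\alpha$ for all $b\neq a$. Let $d_a(x)=\langle u_a,w_a-x\rangle+\epsilon$. Then $d_a(x_{j_a})\le2\epsilon$, and

$$d_a(x_j)\ge\langle u_a,w_a-Wh_j\rangle\ge\alpha(1-h_{aj}).$$

For (c), part (b) gives $\alpha\big(1-\sum_l\lambda_lh_{al}\big)\le d_a(X\lambda)\le d_a(x_{j_a})+2\epsilon\le4\epsilon$. ∎

### 2.2 The Assumption and the Main Theorem

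**Setup 1.** The pair $(W,H)$ is an $(\epsilon,\alpha)$-factorization of $X$ of rank $k$, with anchors $j_1,\dots,j_k$, and $\epsilon<\alpha/8$. Equivalently, $\rho<1/2$.

**Theorem 2 (Main Theorem).** *For every factorization satisfying Setup 1, the output of Algorithm 1 has the following properties.*

*(i) The set $\mathcal I$ contains every anchor.*

*(ii) Every $i\in\mathcal I$ has $h_{ai}\ge1-4\epsilon/\alpha>1/2$ for some $a$.*

*(iii) A node $i\in\mathcal I$ lies in $N[j_a]$ if and only if it belongs to $a$. In particular, $\{j_1,\dots,j_k\}$ is a perfect code of $G$.*

*(iv) The system $By=\mathbf 1$ is solvable, and every solution has $\mathbf 1^Ty=k$.*

The proof uses two properties of a relation, both defined relative to the given factorization. We call $R$

- *sound* if $(i,j_a)\in R$ implies $h_{ai}\ge1-\rho$;
- *complete* if $h_{aj}>1/2$ implies $(j_a,j)\in R$.

*Proof of Theorem 2.* Step 1 terminates, as shown in Section 3. The empty relation is sound, so Propositions 5 and 6 show that every iterate is sound. By Proposition 7, the final relation $R$ is also complete.

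By completeness, $(j_a,l)\notin R$ implies $h_{al}\le1/2<1-\rho$. Hence, by Lemma 2(c), no point of $\operatorname{conv}U_R(j_a)$ is within $2\epsilon$ of $x_{j_a}$. So $j_a\in\mathcal I$. The choice of $j_a$ among the anchors of $a$ was arbitrary, which proves (i).

Let $i\in\mathcal I$. If $(i,j_a)\notin R$ for all $a$, then Lemma 2(a) would put $x_i$ within $2\epsilon$ of $\operatorname{conv}U_R(i)$. So $(i,j_a)\in R$ for some $a$. Soundness gives $h_{ai}\ge1-\rho$, which is (ii).

Completeness then gives $(j_a,i)\in R$, so $i\in N[j_a]$. For $b\ne a$ we have $h_{bi}<1/2$. Hence $i\ne j_b$ and, by soundness, $(i,j_b)\notin R$. This proves (iii). Lemma 1 now gives (iv). ∎

We add two remarks.

- Knowing either $\epsilon$ or $\alpha$ is enough. The proof uses the test radius $2\epsilon$ only through Lemma 2(a) and (c). It therefore works for any radius $\tau\in[2\epsilon,\ \alpha/2-2\epsilon)$, with $\rho=(\tau+2\epsilon)/\alpha$. The choice $\tau=\alpha/4$ is always in this interval.
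- By (ii), a column $i\in\mathcal I$ that belongs to $a$ satisfies $\|x_i-w_a\|\le\epsilon+(4\epsilon/\alpha)\max_b\|w_a-w_b\|$.

### 2.3 Corollaries and Special Cases

The first corollary shows that selection is possible throughout Setup 1 if computation is free.

**Corollary 3.** *If $\epsilon<\alpha/8$, then any two $(\epsilon,\alpha)$-factorizations of $X$ have the same rank, and the anchors $j_1,\dots,j_k$ of either one are a correct selection for the other.*

*Proof.* Both sets of anchors are perfect codes of the same graph $G$. Each therefore meets every closed neighborhood exactly once. Apply Theorem 2(iii) and (iv). ∎

**Corollary 4.** *Under Setup 1, one can efficiently compute a distribution on $\mathcal I$ whose sample belongs to each vertex with probability exactly $1/k$.*

*Proof.* Find $y\ge0$ with $By=\mathbf 1$ by linear programming. The equation at $j_a$ says that the columns belonging to $a$ have total mass one. Use the distribution $y/k$. ∎

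With somewhat less noise, the columns can be clustered.

**Theorem 3.** *If $\epsilon<\alpha/12$, then selection can be solved efficiently from $X$ and $\epsilon$.*

*Proof.* Run Algorithm 1. Let $\mathcal I'$ consist of those $i\in\mathcal I$ such that, for every $l\in N[i]$, all columns of $X$ are within $2\epsilon$ of $\operatorname{conv}(\{x_i\}\cup U_R(l))$. Join $i,i'\in\mathcal I'$ if

$$\operatorname{dist}\big(x_i,\ \tfrac23x_{i'}+\tfrac13\operatorname{conv}X\big)\le2\epsilon, \tag{2.1}$$

or if the same holds with $i$ and $i'$ exchanged. Return one index from each connected component.

If $l\in N[j_a]$, then $(l,j_b)\notin R$ for all $b\ne a$. So Lemma 2(a) gives $j_a\in\mathcal I'$. If $i\in\mathcal I'$ belongs to $a$, then $h_{ai}\ge1-\rho>2/3$, and Lemma 2(a) gives (2.1) with $i'=j_a$. Thus the members of $\mathcal I'$ that belong to $a$ form a nonempty connected set.

It remains to rule out (2.1) when $i$ belongs to $a$ and $i'$ belongs to $b\ne a$. Let $d_0=\min_jd_a(x_j)$, so that $d_0\le2\epsilon$. Taking $l=j_a$ in the definition of $\mathcal I'$, a column attaining $d_0$ is within $2\epsilon$ of $\operatorname{conv}(\{x_i\}\cup U_R(j_a))$. On $U_R(j_a)$ we have $d_a\ge\alpha/2>d_0+2\epsilon$. Hence $d_a(x_i)\le d_0+2\epsilon$.

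Now (2.1) would give $\frac23d_a(x_{i'})+\frac13d_0\le d_0+4\epsilon$, and so $d_a(x_{i'})\le d_0+6\epsilon\le8\epsilon$. This contradicts $d_a(x_{i'})\ge\alpha h_{bi'}\ge\alpha-4\epsilon>8\epsilon$. ∎

## 3 Computing the Graph

Enlarging $R$ shrinks every set $U_R(j)$, and hence shrinks $\Phi(R)$. So $\Phi\circ\Phi$ preserves inclusion. The iterates in Step 1 start from the empty set, so they increase, and the loop stops within $n^2+1$ rounds. Each round uses $2n^2$ distance tests, and Step 2 uses $n$ more.

For the $\ell_1$ and $\ell_\infty$ norms, each test is a linear program. For $\ell_2$ it is a convex quadratic program. On rational input, both can be solved exactly in polynomial time [KTK79]. The coefficients of every test come directly from $X$ and $\epsilon$, so bit lengths do not grow between rounds.

**Stopping Early.** The proof of Theorem 2 needs only a sound and complete relation. By Proposition 7, we have one after $\lceil1/(2-4\rho)\rceil$ rounds. For example, a single round suffices when $\epsilon\le\alpha/16$.

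## 4 The Three Ingredients of Theorem 2

Throughout this section we assume Setup 1. We will use the following implication twice:

$$h_{aj}>\tfrac12\ \text{ and }\ (j,j_b)\notin R\text{ for all }b\ne a\quad\Longrightarrow\quad(j_a,j)\in\Phi(R). \tag{4.1}$$

To see it, note that by Lemma 2(a), $x_j$ is within $2\epsilon$ of

$$\tfrac12x_{j_a}+\tfrac12\Big((2h_{aj}-1)x_{j_a}+\sum_{b\ne a}2h_{bj}x_{j_b}\Big).$$

The expression in the large parentheses lies in $\operatorname{conv}(\{x_{j_a}\}\cup U_R(j))$.

**Proposition 5.** *If $R$ is sound, then $\Phi(R)$ is complete.*

*Proof.* Let $h_{aj}>1/2$. For $b\ne a$ we have $h_{bj}<1/2<1-\rho$, so $(j,j_b)\notin R$. Apply (4.1). ∎

**Proposition 6.** *If $R$ is complete, then $\Phi(R)$ is sound.*

*Proof.* Let $(i,j_a)\in\Phi(R)$. Then $x_{j_a}$ is within $2\epsilon$ of a convex combination of $x_i$ and of columns $x_l$ with $(j_a,l)\notin R$. By completeness, the latter columns have $h_{al}\le1/2$. By Lemma 2(c), the average weight on $a$ in this combination is at least $1-\rho>1/2$. Hence $h_{ai}\ge1-\rho$. ∎

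So the sequence $\emptyset,\Phi(\emptyset),\Phi(\Phi(\emptyset)),\dots$ alternates between sound and complete relations. The last proposition shows that it eventually has both properties. Define

$$\theta(R)=\max\big(\{\tfrac12\}\cup\{h_{aj}:(j_a,j)\notin R\}\big).$$

Then $\theta(R)\le1$, and $R$ is complete exactly when $\theta(R)=1/2$.

**Proposition 7.** *Every relation $R$ satisfies*

$$\theta\big(\Phi(\Phi(R))\big)\le\max\big\{\tfrac12,\ \theta(R)-(1-2\rho)\big\}.$$

*In particular, every fixed point of $\Phi\circ\Phi$ is complete.*

*Proof.* Suppose that $h_{aj}>1/2$ and $(j_a,j)\notin\Phi(\Phi(R))$. By (4.1), applied to $\Phi(R)$, there is some $b\ne a$ with $(j,j_b)\in\Phi(R)$.

So $x_{j_b}$ is within $2\epsilon$ of $\frac12x_j+\frac12z$, where $z$ is a convex combination of $x_j$ and of columns $x_l$ with $(j_b,l)\notin R$. The latter columns have $h_{bl}\le\theta(R)$ by definition. Also $h_{bj}\le1-h_{aj}<\theta(R)$. Lemma 2(c) gives

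$$1-\rho\le\tfrac12(1-h_{aj})+\tfrac12\theta(R).$$

Equivalently, $h_{aj}\le\theta(R)-(1-2\rho)$. This proves the inequality. The last assertion follows because $1-2\rho>0$. ∎

## 5 More on the Noise Condition

### 5.1 The Constant 1/8 Is Optimal

**Theorem 4.** *Fix any norm on $\mathbb R^m$, with $m\ge2$, and any $c>1/8$. For each of the three tasks there are $X$, $\epsilon$ and $\alpha$, with $\epsilon\le c\alpha$, such that no answer is correct for all $(\epsilon,\alpha)$-factorizations of $X$. For screening and selection, this holds even if the rank is given.*

*Proof.* Choose a unit vector $e$, and a vector $u$ of dual norm one with $\langle u,e\rangle=1$. Choose $g\ne0$ with $\langle u,g\rangle=0$, and choose $v$ with $\langle v,g\rangle=1$ and $\langle v,e\rangle=0$. For a positive integer $p$ and a number $M>0$, set $\xi=1/(2p)$, $q=2p+2$, and

$$\phi(s)=Ms\,g+s^2e,\qquad\epsilon=\frac{(1+\xi)^2}{8},\qquad\alpha=\frac{(1-\xi)^2}{1+2q\|v\|_*/M}.$$

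Taking $p$ large, and then $M$ large, gives $\epsilon\le c\alpha$.

Call a finite set $T\subset[0,q]$ a *grid* if it contains $0$ and $q$ and all its consecutive gaps lie in $[1-\xi,1+\xi]$. For a finite set $S\subset[0,q]$, let $X_S$ have the columns $\phi(s)+\epsilon e$, $s\in S$. We claim that every grid $T\subseteq S$ gives an $(\epsilon,\alpha)$-factorization of $X_S$, with vertices $\phi(t)$, $t\in T$, and with the weights of linear interpolation.

If $s$ lies between consecutive grid points $t<t'$, then the interpolated point is $\phi(s)+(s-t)(t'-s)e$. The coefficient $(s-t)(t'-s)$ lies in $[0,2\epsilon]$, so the error is at most $\epsilon$. For separation, consider the affine function

$$x\mapsto\langle u,x\rangle-2t\langle v,x\rangle/M+t^2 .$$

It equals $(s-t)^2$ at $\phi(s)$, and its Lipschitz constant is at most $1+2q\|v\|_*/M$. Hence $\phi(t)$ is at distance at least $\alpha$ from the hull of the other vertices. This proves the claim.

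Let $T_1=\{0,1,\dots,q\}$, and let $T_2$ be the grid with $q+1$ equal gaps. Then $X_{T_1\cup T_2}$ has factorizations of ranks $q+1$ and $q+2$, so counting is impossible.

Let $T_3$ be the grid with $p$ gaps of length $1+\xi$, then two of length $1$, then $p$ of length $1-\xi$. It has the same size as $T_1$, and it contains $p+\frac12$, $p+\frac32$ and $p+\frac52$. Consider the column $s=p+\frac32$ of $X_{T_1\cup T_3}$. Under $T_3$ it is an anchor, and it is the only column belonging to its vertex. Under $T_1$ it belongs to no vertex. So a correct screening or selection must contain it for $T_3$ and omit it for $T_1$. ∎

The construction can be carried out in any plane, and then scaled and translated. For $m\ge3$, all columns of $X$ and $W$ can therefore be taken to be probability vectors.

### 5.2 Selection Is Hard Below the Threshold

**Theorem 5.** *Let the norm be $\ell_\infty$, and let $\epsilon=11/2$ and $\alpha=45$, so that $\epsilon=11\alpha/90<\alpha/8$. Unless $\mathrm P=\mathrm{NP}$, selection cannot be solved in polynomial time, even if $X$ and $W$ are nonnegative and the rank is given.*

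We will construct a matrix whose factorizations include one for each perfect code of a given graph. If every node lies in some perfect code, then a selection that is correct for all these factorizations must itself be a perfect code. We first show that finding a perfect code is hard under this promise.

Call a 4-coloring of a cubic graph *balanced* if every closed neighborhood contains all four colors. Each of its color classes is then a perfect code.

**Lemma 8.** *From a graph $Q$ one can construct in polynomial time a simple cubic graph $\Gamma$ with the following two properties. If $Q$ is 4-colorable, then $\Gamma$ has a balanced coloring. If $\Gamma$ has a perfect code, then $Q$ is 4-colorable.*

*Proof.* We write $y$ for the indicator of a perfect code, and $y(T)$ for its sum over a set $T$. If $T$ is a triangle in a cubic graph and $o$ is the outside neighbor of one of its nodes, then $y(T)+y(o)=1$. So the three outside neighbors of a triangle have the same value.

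*Linking.* To link an edge $(u,v)$ with another edge $(u',v')$, delete both, and add two nodes $p,p'$ and two triangles $T,T'$. Join the three nodes of $T$ to $u$, $p$, $p'$, one each. Join those of $T'$ to $u'$, $p$, $p'$, one each. Add the edges $pv$ and $p'v'$. The graph remains simple and cubic.

Let $t\in T$ and $t'\in T'$ be the neighbors of $u$ and $u'$. Every perfect code of the new graph satisfies

$$y(u)=y(p)=y(p')=y(u'),\qquad y(v)+y(v')=y(t)+y(t'). \tag{5.1}$$

The first identity is the triangle rule. For the second, add the equations of the code at $p$ and $p'$, and use $y(p)+y(T)=y(p')+y(T')=1$.

A balanced coloring $\chi$ of the old graph with $\chi(u)=\chi(u')$ extends to the new graph, as follows. Give $p$ and $p'$ the color $\chi(u)$. Give $t$ the color $\chi(v)$, and $t'$ the color $\chi(v')$. Choose a color outside $\{\chi(u),\chi(v),\chi(v')\}$, and give it to the neighbor of $p'$ in $T$ and to the neighbor of $p$ in $T'$. In each triangle, give the last node the remaining color other than $\chi(u)$.

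*Excluding.* To make two nodes $u_1,u_2$ exclusive, choose distinct edges $u_1v_1$ and $u_2v_2$. Add a $K_4$ on new nodes $u_1',u_2',v',o$. Then link $(u_i,v_i)$ with $(u_i',v')$ for $i=1,2$. We use the subscript $i$ for the nodes of the $i$th link. By the preceding paragraph, every balanced coloring with $\chi(u_1)\ne\chi(u_2)$ extends.

In the new graph, $u_1',u_2',o$ form a triangle with outside neighbors $t_1',t_2',v'$. So every perfect code has $y(t_i')=y(v')$. Then (5.1) gives $y(t_i)=y(v_i)$ and $y(p_i)=y(u_i)$. Each old node has thus had neighbors replaced only by nodes of the same value, and the code restricts to a perfect code of the old graph. Moreover,

$$y(u_1)+y(u_2)=y(u_1')+y(u_2')\le1.$$

*The construction.* For each node $z$ of $Q$, take a $K_4$ on the nodes $(z,c)$, $c\in\mathbb Z_4$. For each edge $zz'$ of $Q$ and each $c$, make $(z,c)$ and $(z',c)$ exclusive.

If $\varphi$ is a proper 4-coloring of $Q$, then $\chi(z,c)=\varphi(z)+c$ extends to a balanced coloring of $\Gamma$. Conversely, take a perfect code of $\Gamma$ and undo the operations in reverse order. The code contains exactly one node $(z,c)$ for each $z$, and the exclusions say that these choices form a proper coloring of $Q$. ∎

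Let $\Gamma'$ be obtained by replacing each edge of $\Gamma$ by a path with 16 edges. We call the original nodes *junctions*.

**Lemma 9.** *Every perfect code of $\Gamma'$ restricts to a perfect code of $\Gamma$, and has size $|V(\Gamma)|/4+5|E(\Gamma)|$. If $\Gamma$ has a balanced coloring, then every node of $\Gamma'$ lies in some perfect code.*

*Proof.* Along a path $v_0,\dots,v_{16}$, any three consecutive values of $y$ sum to one. So $y$ has period three. In particular, $y(v_1)=y(v_{16})$ and $y(v_{15})=y(v_0)$, so the equations at the junctions are those of $\Gamma$. A perfect code of a cubic graph contains a quarter of its nodes, and each path contributes five interior nodes.

Conversely, a perfect code of $\Gamma$ extends to $\Gamma'$ by repeating the pattern $y(v_0),\ y(v_{16}),\ 1-y(v_0)-y(v_{16})$ along each path. Each of these three entries equals one for some color class of a balanced coloring. ∎

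**Lemma 10.** *One can compute in polynomial time a nonnegative matrix $X$, with rows and columns indexed by the nodes of $\Gamma'$, with the following property. For every perfect code $A$ of $\Gamma'$, the matrix $X$ has a nonnegative $(11/2,45)$-factorization in $\ell_\infty$ with anchor set $A$, in which column $j$ belongs to the vertex of anchor $i$ exactly when $j\in N[i]$.*

*Proof.* We define $H^A$ and $W^A$ for each perfect code $A$, and then choose one matrix $X$ that is close to all the products $W^AH^A$.

*The weights.* A node of $A$ has weight one on itself. A node $j\notin A$ has one neighbor in $A$. At distance two from $j$ there are exactly two nodes of $A$ if $j$ is a junction, and exactly one otherwise. We assign weights as follows.

| Type of $j\notin A$ | On its neighbor in $A$ | On nodes of $A$ at distance two |
|---|---|---|
| a junction | $3/5$ | $1/5$ each |
| adjacent to a junction that is not in $A$ | $3/5$ | $2/5$ |
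| any other node | $2/3$ | $1/3$ |

The weight of $j$ on $i\in A$ exceeds $1/2$ exactly when $j\in N[i]$.

*The vertices.* Fix a row $v$. Choose a junction nearest to $v$, at distance $r\le8$, and give it position $0$. Of the three paths leaving it, one that contains $v$ receives the positions $-1,\dots,-16$. Each of the other two receives the positions $1,\dots,16$. Thus $v$ has position $-r$.

Let $\psi(0),\dots,\psi(4)$ be $0,5,20,45,60$, and let $\psi(d)=70$ for $d\ge5$. Set $f_s=\psi(|s+r|)$ and $f^*=f_2$, except that the following table overrides these values when $r\in\{1,2,3\}$.

| $r$ | $f_{-4}$ | $f_{-3}$ | $f_{-2}$ | $f_{-1}$ | $f_0$ | $f_1$ | $f_2$ | $f_3$ | $f_4$ | $f^*$ |
|---|---|---|---|---|---|---|---|---|---|---|
| 1 | 45 | 19 | 4 | 0 | 7 | 17 | 45 | 55 | 68 | 35 |
| 2 | 19 | 4 | 0 | 7 | 25 | 45 | 55 | 60 | 70 | 45 |
| 3 | 5 | 0 | 5 | 20 | 45 | 60 | 70 | 70 | 70 | 60 |

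For $i\in A$, let $W^A_{vi}=f_s$ if $i$ has position $s$, and let $W^A_{vi}=70$ if $i$ has no position. We make one exception. If $A$ contains a node of position $1$, then its node of position $2$, which lies on the other positive path, receives $f^*$.

*Separation.* Suppose $v\in A$. Then $W^A_{vv}=0$. Every other node of $A$ is at distance at least three from $v$, and $f_s\ge45$ whenever $|s+r|\ge3$. If $r\le1$, then $A$ has no node of position $1$, so the exception does not occur. If $r\ge2$, then $f^*\ge45$. So all other entries in row $v$ of $W^A$ are at least 45. Hence the vertex of $v$ is at $\ell_\infty$ distance at least 45 from the hull of the others.

*The data.* If $j$ has no position, or has position $s$ with $|s|\ge15$, then $(W^AH^A)_{vj}=70$ for every $A$, and we set $X_{vj}=70$. Otherwise, whatever $A$ is, this entry appears in the following list:

$$
\begin{array}{ll}
s=-1: & f_{-1},\quad \frac{2f_0+f_{-3}}3,\quad \frac{3f_{-2}+2f_1}5;\\[4pt]
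s=0: & f_0,\quad \frac{3f_{-1}+2f_2}5,\quad \frac{3f_1+f_{-2}+f^*}5;\\[4pt]
s=1: & f_1,\quad \frac{2f_0+f_3}3,\quad \frac{3f_2+2f_{-1}}5,\quad \frac{3f^*+2f_1}5;\\[4pt]
|s|\ge2: & f_s,\quad \frac{2f_{s-1}+f_{s+2}}3,\quad \frac{2f_{s+1}+f_{s-2}}3.
\end{array}\tag{5.2}
$$

For $s=2,3,4$, the list also includes the value obtained by replacing $f_2$ with $f^*$. Appendix A checks that each list lies in an interval of length 11. Let $X_{vj}$ be the average of the smallest and largest members of the list. This does not depend on $A$, and $|X_{vj}-(W^AH^A)_{vj}|\le11/2$ for every $A$. ∎

*Proof of Theorem 5.* We reduce from 4-colorability, which is NP-complete [GJ79]. Given $Q$, construct $\Gamma$, $\Gamma'$ and $X$. Run the supposed selection algorithm on $X$, with the rank given by Lemma 9, for at most its polynomial time bound. Accept if the output $S$ is a perfect code of $\Gamma'$.

If we accept, then $Q$ is 4-colorable by Lemmas 9 and 8. Conversely, suppose that $Q$ is 4-colorable, and let $i$ be any node of $\Gamma'$. By the same lemmas, $i$ lies in a perfect code $A$. The output $S$ must be correct for the factorization that Lemma 10 assigns to $A$, so $|S\cap N[i]|=1$. This holds for every $i$. Hence $S$ is a perfect code, and we accept. ∎

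The theorem remains true if $W$ must have full column rank. Append $n$ zero rows to $X$, and append the $i$th standard basis vector of $\mathbb R^n$ to the vertex of each anchor $i$. The new rows have error at most one.

## 6 Discussions

### 6.1 Future Directions

We have not located the exact computational threshold for selection. For $\ell_\infty$, and assuming $\mathrm P\neq\mathrm{NP}$, it lies between $\alpha/12$ and $11\alpha/90$. The proof of Lemma 10 spends the noise budget separately in each coordinate, so it does not transfer to $\ell_1$ or $\ell_2$. In those norms, selection might be efficient all the way to $\alpha/8$. Our theorems also leave open the boundary case $\epsilon=\alpha/8$. Finally, it would be useful to compute $G$ with convex programs whose size depends on $k$ rather than $n$.

### 6.2 Connections

⋄ *Robust loners.* The closest earlier algorithm is that of [AGKM12, Theorem 5.7]. It tests whether a column is far from the hull of all columns outside a ball around it, and then clusters the columns that pass. Step 2 of Algorithm 1 is a version of this test. Their balls have radius of order $\epsilon/\alpha$ and must separate different vertices, which leads to the quadratic condition on $\alpha$. We replace the balls by the relation $R$, and the clustering by a linear system.

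⋄ *Linear programming models.* Hottopixx [BRRT12] represents the columns in terms of one another. With the post-processing of [Gil13], it tolerates $\epsilon<\omega\kappa/(99(k+1))$ in $\ell_1$, where $\kappa\le\alpha\le2\kappa$ and $\omega$ is the smallest distance between vertices. Mizutani [Miz22] obtains nearly the same robustness from the rank alone. The model of Gillis and Luce [GL14] detects the rank from the noise level; its rank-independent noise bound assumes that the anchors have no near duplicates. Gillis [Gil13, Section 5] asked for vertex error $O(\epsilon/\alpha)$ from $X$ and $\epsilon$ alone. Theorem 3 provides this as a by-product, by the second remark after Theorem 2.

⋄ *Greedy methods and other models.* The successive projection algorithm [GV14] is much faster than our procedure, but its guarantees need the rank as input and a matrix $W$ of full column rank. With semidefinite preconditioning [GV15], it tolerates Euclidean noise of order $\sigma_k(W)/k^{3/2}$; see [BG24] for a recent account. Bhattacharyya, Kannan and Kumar [BKK21] determine the number of vertices in a different model, in which many data points are generated near each vertex and the noise is controlled spectrally.

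⋄ *Combinatorial tools.* Iterating the square of an inclusion-reversing map is the alternating fixpoint construction of Van Gelder [VG93]. Deciding whether a cubic graph has a perfect code, or a partition into four perfect codes, is known to be NP-complete [Kra94, HT98]. We need a single reduction that gives a partition on positive instances and no code at all on negative ones, which is why Lemma 8 is proved directly.

## Appendix A. Details for Lemma 10

Write $\delta_s=f_{s-1}-2f_s+f_{s+1}$. The three values in the last line of (5.2) are

$$f_s,\qquad f_s+\frac{2\delta_s+\delta_{s+1}}3,\qquad f_s+\frac{2\delta_s+\delta_{s-1}}3 .$$

Any two of them differ by at most 11 whenever $|\delta_{s-1}|$, $|\delta_s|$ and $|\delta_{s+1}|$ are all at most 11.

The second differences of $d\mapsto\psi(|d|)$ at $d=0,1,2,\dots$ are $10,10,10,-10,-5,-10,0,\dots$. This settles all positions $|s|\ge2$ when $r\notin\{1,2,3\}$. For $r=3$ only $f^*$ was changed, so it also settles the positions $s\le-2$ and $s\ge5$.

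For the other two rows, the relevant second differences are as follows.

- For $r=1$: $(\delta_{-1},\delta_{-2},\dots)=(11,11,11,-11,-5,-10,0,\dots)$ and $(\delta_4,\delta_5,\dots)=(-11,-2,0,\dots)$.
- For $r=2$: $(\delta_{-1},\delta_{-2},\dots)=(11,11,11,11,-11,-5,-10,0,\dots)$ and $(\delta_4,\delta_5,\dots)=(-10,0,\dots)$.

This settles $s\le-2$ and $s\ge5$ in these rows too.

In each remaining case, substitution into (5.2), including the values with $f^*$, shows that the list lies in the interval below. A dash marks a case already settled.

| $r$ | $s=-1$ | $s=0$ | $s=1$ | $s=2$ | $s=3$ | $s=4$ |
|---|---|---|---|---|---|---|
| 0 | [5, 15] | [0, 11] | [5, 15] | – | – | – |
| 1 | [0, 11] | [7, 18] | [17, 28] | [34, 45] | [46, 55] | [58, 68] |
| 2 | [7, 18] | [25, 36] | [35, 45] | [45, 55] | [53, 62] | [61, 70] |
| 3 | [20, 30] | [40, 49] | [50, 60] | [60, 70] | [63, 70] | [66, 70] |
| 4 | [40, 45] | [55, 60] | [60, 70] | – | – | – |
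| 5 | [53, 60] | [64, 70] | [66, 70] | – | – | – |
| 6, 7, 8 | [61, 70] | [68, 70] | [70, 70] | – | – | – |

Every interval has length at most 11, as required.
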